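# Differential Equation-Constrained Regression with an Unknown Nonlinear Equation: Sharp Minimax Risk Under Model Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a regression function that approximately satisfies an unknown equation $g'=F(x,g)$, with no bound on the coefficients of $F$, on its Lipschitz constant, or on $g$. Suppose that $F$ is a polynomial of degree at most $k$, where $k\ge2$, and that the residual has $L^1$ norm at most $\delta$. We prove that, for every design of $n$ distinct points, the minimax risk is within absolute constants of
$$\min\Big\{\sigma^2,\ \Big(\frac{\sigma^2\delta}{n}\Big)^{2/3}+\frac{\sigma^2k^2}{n}\log\Big(e+\frac n{k^2}\Big)\Big\}.$$
The upper bound extends to every o-minimal family of equations, which covers the standard growth models. One estimator adapts to both the size and the smoothness of the misspecification. The main tool is a Bézout theorem for approximate solutions of differential equations. For nonlinear second-order equations, we show that no result of this kind holds.

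**Keywords:** Nonparametric regression; Model misspecification; Differential equations; Minimax risk; Pfaffian curves.

## 1. Introduction

A growth law used in a regression analysis is seldom exact, and its parameters are seldom known. Two questions follow. How much accuracy is lost when the equation is wrong by a given amount? Does the loss increase when the dynamics are fast or unstable?

Building on Ding and Wu [5], Ge and Braun [8] studied differential equation (DE)-constrained local regression for $g'=\lambda g$. They examined misspecification through simulations and a bias calculation. In [9] they treated a known, correctly specified nonlinear equation, and observed that the parameter cascading method of Ramsay et al. [18] deteriorated on steep logistic curves. The usual theoretical tool, Grönwall's inequality, is of little help for steep curves: it multiplies a residual by $e^{L(b-a)}$, where $L$ is the Lipschitz constant of $F$.

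Minimax rates under an approximate law were recently obtained by Doumèche [6] and Gogolashvili [11]. Their upper bounds concern known linear operators. Zhu and Mirzaei [23] bounded covering numbers of exact solutions of nonlinear equations, assuming bounds on the derivatives of $F$. The closest work is that of Nemirovski [15], Goldenshluger and Nemirovski [12], and Ostrovskii [16]. They allow an unknown equation of any fixed order with unrestricted coefficients. Their equations are linear with constant coefficients, and their methods rest on shift invariance.

In this paper, we obtain bounds free of the coefficients for nonlinear, nonautonomous equations of first order. Khovanskii [13] showed that exact solutions of two polynomial equations of degree $k$ cross $O(k^2)$ times. We prove that approximate solutions have $O(k^2+\delta/t)$ crossings of amplitude $t$. This count takes the place of Grönwall's inequality. The idea of discarding small oscillations in a Bézout count appears, for Sobolev functions, in Buhovsky et al. [3].

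Sections 2 and 3 describe the model and the families of equations. Section 4 defines the estimators, and Section 5 states the results. Section 6 gives examples, and Section 7 discusses the limits of the theory. All proofs are in the Appendix.

## 2. Differential Equation-constrained Regression Model

We observe
$$y_i=g(x_i)+\varepsilon_i,\quad\text{where}\quad g'(x)=F(x,g(x))+u(x),\qquad x_i\in[a,b],\quad i=1,\dots,n. \tag{1}$$
The function $F$ is an unknown member of a family $\mathcal F$, and the unknown residual $u$ represents misspecification. The design is arbitrary; if it is random, all statements are conditional on it. We make the following assumption.

(I) The errors are independent, and $Ee^{\lambda\varepsilon_i}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, with $\sigma>0$ known.

The loss is $\|\hat g-g\|_n^2$, where $\|f\|_n^2=\langle f,f\rangle_n$ and $\langle f,h\rangle_n=n^{-1}\sum_if(x_i)h(x_i)$. The letters $C,c$ denote positive absolute constants unless a dependence is indicated.

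## 3. Local Nonlinear Growth Models

We assume one of the following.

(IIa) $\mathcal F\subset\mathcal P_k$, the real polynomials in $(x,y)$ of degree at most $k$, where $k\ge1$. We then put $D=3k^2$.

(IIb) $\mathcal F\subset\{F_\theta:\theta\in\mathbb R^p\}$, where $(\theta,x,y)\mapsto F_\theta(x,y)$ is definable in an o-minimal expansion of the real field [7]. Then $D$ is the integer supplied by Lemma 2. It depends on the family but not on $\theta$.

By Wilkie's theorem [22], (IIb) holds for any finite formula built from arithmetic, exponentials, logarithms, real powers and inequalities, set to zero where undefined. Examples are the quasi-exponential law $\lambda y^\alpha$ and the logistic, Gompertz, Richards and Hill laws. Switching between such laws at finitely many unknown thresholds is also allowed. Neither continuity of $F$ nor uniqueness of solutions is needed.

As in local regression, we let the parameters vary along the interval. Define
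$$\Delta_m(f)=\inf\sum_l\int_{I_l}|f'(x)-F_l(x,f(x))|\,dx .$$
The infimum is over $F_l\in\mathcal F$ and over partitions of $[a,b]$ into at most $m$ intervals $I_l$, on each of which $f$ is locally absolutely continuous. For $s\ge1$, the *misspecification of order $s$* is
$$\delta_s(f)=\sup_{m\ge1}m^{s-1}\Delta_m(f).$$
In particular, $\delta_1(g)=\Delta_1(g)\le\int|u|$ in model (1).

## 4. Differential Equation-constrained Regression Estimation

Define the penalty
$$\pi(f)=\inf_{s\ge1}\ s^2\,\{D^{s-1}\delta_s(f)\}^{2/(2s+1)}\Big(\frac{\sigma^2}{n}\Big)^{2s/(2s+1)} .$$
The DE-constrained estimator $\hat g$ minimizes
$$\|\mathbf y-f\|_n^2+A\,\pi(f) \tag{2}$$
to within $\sigma^2/n$, where $A$ is a sufficiently large absolute constant. We assume that some $f$ has finite penalty. A measurable choice exists, since the search can be confined to countably many $f$ whose vectors $(f(x_1),\dots,f(x_n),\pi(f))$ are dense among all such vectors. Residual penalties are used in [18], and the fractional power follows van de Geer [10].

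Criterion (2) is nonconvex, so we also consider a computable estimator. Let $\ell=\lceil2\log_2n\rceil$. The estimator $\tilde g$ minimizes
$$\|\mathbf y-f\|_n^2+A\sigma^2M(\log n)/n$$
over all $M$ and all $f$ that are polynomials of degree less than $\ell$ on each of $M$ consecutive groups of design points. Dynamic programming finds $\tilde g$ from $O(n^2)$ linear least-squares fits.

## 5. Finite-sample Properties

### 5.1 Crossings of Approximate Solutions

We say that $w$ *alternates at level $t$* on $z_0<\dots<z_{N-1}$ if $(-1)^jw(z_j)\ge t$ for all $j$.

**Theorem 1 (Stable Bézout Bound).** Assume (IIa) or (IIb). Let $g_1,g_2$ be locally absolutely continuous on an interval $I$, let $F_1,F_2\in\mathcal F$, and put $\delta=\sum_{i=1}^2\int_I|g_i'-F_i(x,g_i)|$. If $g_1-g_2$ alternates at level $t>0$ on $N$ points of $I$, then
$$N\le132\,(D+\delta/t).$$

### 5.2 Conditional Risk

**Theorem 2 (Oracle Inequality).** Assume (I), either (IIa) or (IIb), and $n\ge D$. For every regression function $g$,
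$$E\|\hat g-g\|_n^2\le2\inf_f\big\{\|f-g\|_n^2+A\pi(f)\big\}+C\frac{\sigma^2D}{n}\log\frac{en}{D}.$$
In particular, for all $s\ge1$ simultaneously,
$$E\|\hat g-g\|_n^2\le Cs^2\{D^{s-1}\delta_s(g)\}^{2/(2s+1)}\Big(\frac{\sigma^2}n\Big)^{2s/(2s+1)}+C\frac{\sigma^2D}{n}\log\frac{en}{D}. \tag{3}$$

**Theorem 3 (Minimax Risk).** Let $\mathcal F=\mathcal P_k$ with $k\ge2$. Suppose the errors are independent $N(0,\sigma^2)$ and the design points are distinct. For all $n\ge1$ and $\delta\ge0$,
$$\inf_{\check g}\sup_{\delta_1(g)\le\delta}E\|\check g-g\|_n^2\asymp\min\Big\{\sigma^2,\ \Big(\frac{\sigma^2\delta}{n}\Big)^{2/3}+\frac{\sigma^2k^2}{n}\log\Big(e+\frac n{k^2}\Big)\Big\}.$$
The infimum is over all estimators, and the implied constants are absolute.

The two costs therefore separate. Misspecification costs the same, in order, as it does for the trivial equation $g'=0$, whatever the degree or stiffness of the true equation. Not knowing the equation costs the number of its coefficients times a logarithm, and this logarithm is necessary.

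### 5.3 Theoretical Comparison of Estimators

Table 1 places these results beside earlier upper bounds. Higher-order linear equations, treated in [12, 15, 16], are outside our scope.

| Source | Equation | Unknown equation | Residual allowed | Uniform over unbounded coefficients |
|---|---|---|---|---|
| [9] | nonlinear, first order | no | no | no |
| [6, 11] | linear | no | yes | no |
| [23] | nonlinear | yes | no | no |
| [12, 15] | linear, constant coefficients | yes | yes | yes |
| Theorems 2 and 3 | nonlinear, first order | yes | yes | yes |

*Table 1. Scope of risk bounds under differential equation constraints.*

For polynomial equations, the computable estimator loses only logarithmic factors.

**Theorem 4 (Polynomial-time Estimation).** Assume (IIa), independent $N(0,\sigma^2)$ errors, and $x_i=i/n$ in $[0,1]$ with $n\ge2$. If $\sup|g|\le n\sigma$, then
$$E\|\tilde g-g\|_n^2\le C_k(\log n)^4\{\pi(g)+\sigma^2/n\}.$$

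The estimator $\tilde g$ uses neither $\mathcal F$ nor $k$. For fixed degree, a sufficiently adaptive smoother thus obtains the worst-case benefit of the equation, up to logarithms, without being given it.

## 6. Examples of Misspecified Models

**Scenario 1: a drifting growth rate.** Ge and Braun [8] fit $g'=\lambda g$ to $g(x)=e^{\lambda_1x-\lambda_2x^2}$ on $[0,1]$. Take $\mathcal F=\{\lambda y:\lambda\in\mathbb R\}$, and use the midpoint growth rate on each of $m$ equal intervals. This gives $\delta_2(g)\le|\lambda_2|\int g$. By (3),
$$E\|\hat g-g\|_n^2\le C\Big(|\lambda_2|\int g\Big)^{2/5}\Big(\frac{\sigma^2}n\Big)^{4/5}+\frac{C\sigma^2\log n}{n}.$$
Neither parameter needs to be known, and the curvature term $\lambda_1^2g$ of the local linear bias is absent.

**Scenario 2: unknown smooth forcing.** Suppose (1) holds on $[0,1]$ and $u$ has Hölder seminorm at most $\delta$ of order $\beta>0$. Enlarge $\mathcal F$ by allowing an added polynomial in $x$ of some fixed degree at least $\lceil\beta\rceil-1$. The new family satisfies (IIb), and Taylor expansion of $u$ gives $\Delta_m(g)\le\delta m^{-\beta}$. Hence
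$$E\|\hat g-g\|_n^2\le C_{\beta,D}\Big\{\delta^{2/(2\beta+3)}\Big(\frac{\sigma^2}n\Big)^{(2\beta+2)/(2\beta+3)}+\frac{\sigma^2\log n}n\Big\}.$$
The first term is the classical minimax rate for $F=0$ [20]. Here it holds although $g$ may have arbitrarily steep transitions.

**Scenario 3: no nearby solution.** On $[-1,1]$, every solution of $g'=\Lambda xg$ is even. Let $g=e^{\Lambda(x^2-1)/2}$ for $x\le0$, continued as a constant for $x\ge0$. As $\Lambda\to\infty$, its residual $\frac12\Lambda e^{-\Lambda/2}$ tends to zero, while $g(-1)-g(1)\to1$. So $g$ is not uniformly close to any solution of this equation. Nevertheless, (3) gives risk $O(\sigma^2\log n/n)$ for large $\Lambda$.

## 7. Discussion

First-order equations tolerate misspecification uniformly in their parameters. The next result shows that the restriction on the order cannot be removed, even when the equation is known.

**Theorem 5 (Failure at Second Order).** Suppose the errors are independent $N(0,\sigma^2)$. For every design of $n$ distinct points and every $\delta>0$, there is a $\Lambda$ for which the minimax risk over
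$$\big\{g\in C^\infty[a,b]:\ |g|\le2\sigma,\quad |g''-\Lambda^2(g-2g^3/\sigma^2)|\le\delta\big\}$$
is at least $c\sigma^2$.

Our results concern loss at the design points and assume a known noise level. They do not assert that the parameters of $F$ can be recovered. We have not determined the optimal dependence on $D$ when $s>1$, or whether a polynomial-time estimator can avoid the logarithmic loss in Theorem 4.

## Appendix: Proof of Theorems

### A.1 Two Lemmas

Let $w$ be locally absolutely continuous on an interval $J$, let $p$ be a Borel function, and put $u=w'-p$. Call $x$ *regular* if it is interior to $J$ and $w'(x)$ exists and is finite and nonzero. Call $x$ *bad* unless it is regular and $w'(x)p(x)>0$. Let $N(v)$ be the number of points with $w(x)=v$, and let $B(v)$ be the number of these that are bad.

**Lemma 1.** For almost every $v$, all points of $w^{-1}(v)$ are regular. For every Borel set $U$,
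$$\int_UB(v)\,dv\le\int_{w^{-1}(U)}|u|\,dx. \tag{4}$$
Suppose also that $w=g-\phi$ and $p=F(x,g)-\phi'$, with $\phi\in C^1(J)$. Let $S(v)$ be the number of sign changes of $F(x,\phi(x)+v)-\phi'(x)$ on $J$. Then
$$N(v)\le1+S(v)+2B(v)\quad\text{for almost every }v. \tag{5}$$

*Proof.* The area formula states that $\int\#(E\cap w^{-1}(v))\,dv=\int_E|w'|$ for Borel sets $E$. Applied to the nonregular points, it gives the first assertion. At almost every bad point $w'p\le0$, so $|w'|\le|u|$. This gives (4).

A level set of regular points is locally finite, and the sign of $w'$ alternates along it. At most $2B(v)$ pairs of consecutive points include a bad point. At each other pair, $p=F(x,\phi+v)-\phi'$ takes strictly opposite signs. This proves (5). ∎

**Lemma 2.** The following holds with $D=3k^2$ under (IIa), and with some positive integer $D$ under (IIb). Given $F_1,F_2\in\mathcal F$, $v_0\in\mathbb R$ and $r>0$, put $Q(x,y)=F_1(x,y)-F_2(x,y-v_0)$. There are a set $X$ of at most $D$ real numbers and at most $D$ functions $\phi\in C^1(J_\phi)$ on open intervals, called *arcs*, with these properties.

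(a) Each boundary point $(x,y)$ of $\{Q>0\}$ with $x\notin X$ lies on the graph of an arc.

(b) For any two arcs, either $|\phi-\psi|\le r$ throughout $J_\phi\cap J_\psi$, or $|\phi-\psi|>r$ throughout it.

(c) For each $F\in\mathcal F$ and $v\in\mathbb R$, the functions $F(x,\phi+v)-\phi'$ have at most $D$ sign changes in total.

*Proof under (IIa).* If $Q\equiv0$, there is nothing to prove. Otherwise, let $R=\prod R_\alpha$ be the product of the distinct real irreducible factors of $Q$ that involve $y$. The other factors vanish on at most $k$ vertical lines. Let $\Sigma$ consist of

- the real common zeros of $R$ and $R_y$, and
- the real common zeros of $R_\alpha(x,y)$ and $R_\beta(x,y-r)$, whenever these polynomials are not proportional.

Bézout's theorem gives $|\Sigma|\le k(k-1)+k^2$. Let $X$ be the set of abscissae of $\Sigma$ and of the vertical lines.

The components of $\{R=0\}\setminus\Sigma$ are analytic graphs over open intervals, each lying on one curve $R_\alpha=0$. These are the arcs, and (a) holds. An arc ends in $\Sigma$ or at infinity. At most $2k$ ends are at infinity, and at most $2m_P$ are at a point $P$ of multiplicity $m_P$. Since $R$ is square-free, $\sum_Pm_P(m_P-1)\le k(k-1)$. The number of arcs is therefore at most $k+|\Sigma|+k(k-1)\le3k^2$.

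Suppose $\phi(x_0)=\psi(x_0)+r$, with $\phi$ on $R_\alpha$ and $\psi$ on $R_\beta$. Since $(x_0,\phi(x_0))\notin\Sigma$, the polynomials $R_\alpha(x,y)$ and $R_\beta(x,y-r)$ are proportional. The implicit function theorem then gives $\phi=\psi+r$ near $x_0$. Thus $\phi-\psi-r$ vanishes everywhere or nowhere on the common domain. Interchanging $\phi$ and $\psi$ gives (b).

On an arc, $F(x,\phi+v)-\phi'=T/R_y$, where $T=R_x+R_yF(x,y+v)$ has degree less than $2k$. If $R_\alpha$ divides $T$, the arcs on $R_\alpha$ contribute no sign changes. Otherwise they contain at most $2k\deg R_\alpha$ zeros of $T$. Summing over $\alpha$ proves (c).

*Proof under (IIb).* The boundary $Z$ of $\{Q>0\}$ has empty interior. The sets $Z$ and $Z+(0,r)$ form definable families indexed by $(\theta_1,\theta_2,v_0,r)$. Take a $C^1$ cell decomposition compatible with both families, with the parameters as the first coordinates [7, Chapters 3 and 7]. Each fibre is a decomposition of the plane with boundedly many cells. Let $X$ be its base points, and let the arcs be the cells of $Z$ over its base intervals. Then (a) holds.

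Two arcs have equal or disjoint domains. The graph of $\psi+r$ is also a cell, so it equals or avoids the graph of $\phi$. This gives (b). Finally, the sets $\{x:F_\theta(x,\phi+v)>\phi'\}$ belong to finitely many definable families. They therefore have boundedly many components, which gives (c). ∎

### A.2 Proof of Theorem 1

Put $u_i=g_i'-F_i(x,g_i)$, $w=g_1-g_2$ and $r=t/4$. Consider the $\lfloor N/4\rfloor$ disjoint blocks $[z_{4j},z_{4j+3}]$.

*Step 1: most blocks meet an arc.* Apply Lemma 1 with $p=F_1(x,g_1)-F_2(x,g_2)$. There is a level $v_0\in(-t/2,t/2)$ whose points are all regular and for which $B(v_0)\le\delta/t$. Discard the blocks that contain a bad point of this level. Take $Q$, $X$ and the arcs from Lemma 2.

In a remaining block, $w$ crosses $v_0$ downward in $(z_{4j},z_{4j+1})$ and upward in $(z_{4j+1},z_{4j+2})$. At these crossings $p=Q(x,g_1(x))$, and $p$ has the sign of $w'$. Hence the graph of $g_1$ meets the boundary of $\{Q>0\}$ at some abscissa $\xi_j\in(z_{4j},z_{4j+2})$. Discard the at most $D$ blocks with $\xi_j\in X$. For the others, $(\xi_j,g_1(\xi_j))$ lies on an arc $\psi_j$. Write $K_j=[\xi_j,z_{4j+3}]$.

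*Step 2: select separated arcs.* Process the blocks from left to right. If a previously selected arc $\phi$ is defined at $\xi_j$ and $|\phi(\xi_j)-\psi_j(\xi_j)|\le r$, assign block $j$ to one such arc. Otherwise, select $\phi=\psi_j$, assign the block to it, and set $I_\phi=I\cap J_\phi\cap[\xi_j,\infty)$.

Suppose $I_\phi$ and $I_\psi$ meet, and $\phi$ was selected before $\psi$. Then $\phi$ was defined, and more than $r$ from $\psi$, at the point where $\psi$ was selected. By (b), $|\phi-\psi|>r$ on $I_\phi\cap I_\psi$. Consequently, for all $(x,y)$,
$$\#\{\phi\text{ selected}:\ x\in I_\phi,\ |y-\phi(x)|\le2r\}\le4. \tag{6}$$

Discard a block assigned to $\phi$ if $K_j\not\subset I_\phi$. Such a block contains the right endpoint of $J_\phi$, so at most $D$ blocks are lost. If $M$ blocks remain, then
$$\lfloor N/4\rfloor\le M+2D+\delta/t. \tag{7}$$

*Step 3: each block forces crossings near its arc.* Let a remaining block $j$ be assigned to $\phi$, so that $|g_1-\phi|\le r$ at $\xi_j$. If $|g_1-\phi|$ reaches $2r$ on $K_j$, then its signed values there cover $[r,2r]$ or $[-2r,-r]$. If not, then $g_2-\phi=(g_1-\phi)-w$ is below $-2r$ at $z_{4j+2}$ and above $2r$ at $z_{4j+3}$. In both cases, one of the functions $g_i-\phi$ covers, on $K_j$, a subinterval of $[-2r,2r]$ of length $r$.

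Let $N_{i,\phi}(v)$ count the solutions of $g_i-\phi=v$ in $I_\phi$. The $K_j$ are disjoint. Using (5), (c), (4) and (6), we obtain
$$Mr\le\sum_{i=1}^2\sum_{\phi\text{ selected}}\int_{-2r}^{2r}N_{i,\phi}(v)\,dv\le\sum_{i=1}^2\Big\{4r(D+D)+8\int_I|u_i|\Big\}=16Dr+8\delta .$$
Thus $M\le16D+32\delta/t$. By (7), $N\le72D+3+132\delta/t$. ∎

### A.3 Proof of Theorem 2

For $H\subset\mathbb R^n$, a set $S$ of coordinates is *$t$-shattered* if there are levels $l_i$ with the following property. For every $S'\subset S$, some $h\in H$ has $h_i\ge l_i+t$ on $S'$ and $h_i\le l_i$ on $S\setminus S'$. Let $\operatorname{fat}(H,t)$ be the largest size of such a set. This quantity is unchanged by translation, and does not increase when the coordinates are clipped to an interval.

We use a result of Mendelson and Vershynin [14], in the form given in [19, (2.10)]. If $H\subset[-1,1]^n$ and $0<t<1/2$, then $H$ has a $t$-net $\mathcal N$ in the norm $\|h\|_{n,4}=(n^{-1}\sum h_i^4)^{1/4}$ with
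$$\log|\mathcal N|\le C\operatorname{fat}(H,ct)\log(1/t). \tag{8}$$
As in [19], we iterate this bound to remove a logarithm.

Put $\omega(z)=\sup_{s\ge1}s^{-2}z^{-1/s}$ for $z>0$. This function is nonincreasing and satisfies
$$\omega(1)=1,\qquad\omega(z/\lambda)\le\lambda\omega(z)\ \ (\lambda\ge1),\qquad\omega(z)\le(\log z)^{-2}\ \ (z>1). \tag{9}$$

**Lemma 3.** Let $D\le n$ and $d\ge0$. Suppose that $\|h\|_n\le\rho$ on $H$ and that $\operatorname{fat}(H,t)\le C\{D+d\,\omega(t/\rho)\}$ for all $t>0$. Then, for $0<\epsilon\le\rho$, the set $H$ has an $18\epsilon$-net $\mathcal N$ in $\|\cdot\|_n$ with
$$\log|\mathcal N|\le C\Big\{D\log\frac{en\rho}{D\epsilon}+\frac{d\rho}{\epsilon}\Big\}.$$

*Proof.* Let $T=\rho\sqrt{n/D}$ and $\kappa_j=16^{2^j}$. Let $J\ge0$ be the least integer with $\epsilon\kappa_J\ge T$, so that $2^J\le C\log(eT/\epsilon)$. For each $h\in H$ we construct approximations $q_J,\dots,q_0$ and track
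$$e_j=\|(|h-q_j|-\epsilon\kappa_j)_+\|_n .$$

At most $D$ coordinates of $h$ exceed $T$ in absolute value. Approximate the vector formed by these coordinates to within $\epsilon$. This gives $q_J$ with $e_J\le\epsilon$, chosen from at most $\binom nD(3\rho/\epsilon)^D$ candidates.

Given $q_j$ with $j\ge1$, let $\bar h$ be $h-q_j$ clipped to $[-\epsilon\kappa_j,\epsilon\kappa_j]$. For fixed $q_j$, (8) provides a net of these clipped vectors of radius $\epsilon\kappa_j^{1/8}$ in $\|\cdot\|_{n,4}$. By (9), the logarithm of its size is at most
$$C\operatorname{fat}(H,c\epsilon\kappa_j^{1/8})\log\kappa_j\le C\{D+4^{-j}d\rho/\epsilon\}2^j. \tag{10}$$
Let $q'$ be the net point nearest to $\bar h$, and set $q_{j-1}=q_j+q'$. Since $(|z|-\lambda)_+\le z^2/\lambda$,
$$e_{j-1}\le e_j+\frac{\|\bar h-q'\|_{n,4}^2}{\epsilon\kappa_{j-1}}\le e_j+\epsilon2^{-2^j}.$$
Hence $e_0\le2\epsilon$ and $\|h-q_0\|_n\le18\epsilon$. Summing (10) over $1\le j\le J$ and including the choices of $q_J$ proves the lemma. ∎

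*Step 1: from the penalty to shattering.* Define
$$V_f(t)=\inf_{m\ge1}\{(m-1)D+\Delta_m(f)/t\}.$$
Partitions into $m$ and $m'$ intervals have a common refinement with at most $m+m'-1$ intervals. Apply Theorem 1 on each of them. It follows that $f_1-f_2$ alternates at level $t$ on at most $132\{D+V_{f_1}(t)+V_{f_2}(t)\}$ points. On a $t$-shattered set, the two alternating patterns produce such a difference. Therefore, for any class $H$ of functions evaluated at the design,
$$\operatorname{fat}(H,t)\le132\Big\{D+2\sup_{f\in H}V_f(t)\Big\}. \tag{11}$$

Taking $m=1+\lfloor\{\delta_s(f)/(Dt)\}^{1/s}\rfloor$ gives $V_f(t)\le2\{D^{s-1}\delta_s(f)/t\}^{1/s}$. If $\pi(f)<\eta^2$, then $D^{s-1}\delta_s(f)<(\eta/s)^{2s+1}(n/\sigma^2)^s$ for some $s$. Hence
$$\pi(f)<\eta^2\quad\Longrightarrow\quad V_f(t)\le\frac{2n\eta^2}{\sigma^2}\,\omega(t/\eta)\quad\text{for all }t>0. \tag{12}$$

*Step 2: the noise term.* Fix $f_0$ with $\pi(f_0)<\infty$, and put
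$$\tau(f)^2=\|f-f_0\|_n^2+A\pi(f),\qquad H_\rho=\{f-f_0:\tau(f)<\rho\},\qquad D_n=D\log(en/D).$$
For $A\ge1$, (11) and (12) show that Lemma 3 applies to $H_\rho$ with $d=n\rho^2/(A\sigma^2)$. The entropy integral of $H_\rho\cup\{0\}$ is thus at most $C\rho(\sqrt{D_n}+\sqrt d)$. By the tail form of Dudley's inequality [21, Theorem 8.1.6], with probability at least $1-2e^{-z^2}$,
$$\sup_{h\in H_\rho}\langle\varepsilon,h\rangle_n\le\frac{C\rho^2}{\sqrt A}+\frac{C\sigma\rho}{\sqrt n}(\sqrt{D_n}+z).$$
Choose $A$ large and $z=c\sqrt n\rho/\sigma$. The right side is then at most $\rho^2/64$ whenever $\rho^2\ge C\sigma^2D_n/n$.

Apply this at the radii $2^j\rho$, $j\ge0$, and take a union bound. The variable
$$U=\sup_f\{\langle\varepsilon,f-f_0\rangle_n-\tau(f)^2/16\}_+$$
then satisfies $P(U>\rho^2/64)\le Ce^{-cn\rho^2/\sigma^2}$ for such $\rho$. Hence $EU\le C\sigma^2D_n/n$.

*Step 3: conclusion.* By the definition of $\hat g$,
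$$\|\hat g-g\|_n^2+A\pi(\hat g)\le\|f_0-g\|_n^2+A\pi(f_0)+\tfrac18\tau(\hat g)^2+2U+\sigma^2/n.$$
Also $\tau(\hat g)^2\le2\|\hat g-g\|_n^2+2\|f_0-g\|_n^2+A\pi(\hat g)$. Therefore
$$\tfrac34\|\hat g-g\|_n^2\le\tfrac54\|f_0-g\|_n^2+A\pi(f_0)+2U+\sigma^2/n.$$
Take expectations and then the infimum over $f_0$. ∎

### A.4 Proof of Theorem 3

The upper bound follows from (3) with $s=1$ and from the estimator $\mathbf y$, whose risk is $\sigma^2$. The latter also covers $n<3k^2$. For the lower bound, it suffices to treat the two terms separately.

*The unknown equation.* Put $m=\lfloor(k+2)/3\rfloor$ and $q=\min\{n,\max(1,\lfloor m^2/2\rfloor)\}$, so that $q\asymp\min(n,k^2)$. Fix $\eta>0$. For $S\subset\{1,\dots,n\}$ with $|S|\le q$, let
$$p_S(x)=-\Lambda\prod_{i\in S}(x-x_i)^2,\qquad z_S=\eta e^{p_S}.$$
Then $z_S'=p_S'z_S$, and the design vector of $z_S$ tends to $\eta\mathbf 1_S$ as $\Lambda\to\infty$. If $q=1$, this equation has degree at most $2$.

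If $q\ge2$, then $\deg p_S'<m^2$. We can therefore write $p_S'(x)=P_S(x,x^m)$, with $P_S$ of degree less than $m$ in each variable. The polynomial
$$F_S(x,y)=Kmx^{m-1}+P_S(x,y/K)\,(y-Kx^m)$$
has degree at most $3m-2\le k$. The function $g=Kx^m+z$ solves $g'=F_S(x,g)$ exactly when $z'=P_S(x,x^m+z/K)z$. By continuous dependence on parameters, the solution with $z(a)=z_S(a)$ exists on $[a,b]$ for large $K$ and converges uniformly to $z_S$. One value of $K$ serves all the finitely many sets $S$.

Thus, up to a common known translation, exact solutions approximate all the vectors $\eta\mathbf 1_S$ arbitrarily well. The Gaussian minimax risk of a finite set is translation invariant and continuous in its points. So it suffices to bound the risk over these vectors.

Form $q$ groups of $l=\lfloor n/q\rfloor$ coordinates. Independently in each group, choose uniformly among the $l+1$ configurations with at most one nonzero entry. Take $\eta^2=c\sigma^2\log(l+1)$ with $c$ small. Fano's inequality, or the two-point bound when $l=1$, gives Bayes squared error at least $c\eta^2$ per group [20, Chapter 2]. The risk is therefore at least
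$$\frac{cq\eta^2}{n}\ge c\min\Big\{\sigma^2,\frac{\sigma^2k^2}n\log\Big(e+\frac n{k^2}\Big)\Big\}.$$

*The residual.* This is the classical total variation bound (see [4]), obtained with $F=0$. If $n\delta^2<\sigma^2$, then $(\sigma^2\delta/n)^{2/3}<\sigma^2/n$, and the preceding bound suffices. Otherwise let $M=\min\{n,\lfloor(n\delta^2/\sigma^2)^{1/3}\rfloor\}$.

Take $M$ groups of $\lfloor n/M\rfloor$ consecutive design points. Let $g$ equal $0$ or $\sigma\sqrt{M/n}$ on each group, be linear between groups, and be constant beyond them. Then $\int|g'|\le\sigma M^{3/2}/\sqrt n\le\delta$. Changing one group costs at most $1/2$ in Kullback–Leibler divergence. Assouad's lemma [20] gives risk at least $c\sigma^2M/n\ge c\min\{\sigma^2,(\sigma^2\delta/n)^{2/3}\}$. ∎

### A.5 Proof of Theorem 4

There are at most $n^{M-1}$ models with $M$ groups, each of dimension at most $M\ell$. The model selection theorem of Birgé and Massart [1] therefore gives
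$$E\|\tilde g-g\|_n^2\le C\{\|f-g\|_n^2+\sigma^2M(\log n)/n\} \tag{13}$$
for every candidate $f$ with $M$ groups.

Put $t^2=\pi(g)+\sigma^2/n$. If $t\ge n\sigma$, take $f=0$. Otherwise, (12) gives $V_g(t)\le2nt^2/\sigma^2$. So $[0,1]$ splits into at most $Cnt^2/\sigma^2$ intervals, on each of which $u=g'-F(x,g)$ has $\int|u|\le t$ for some $F\in\mathcal P_k$. Fix one such interval. Since $g$ is bounded, $g'$ is integrable there, and $g$ has limits at the endpoints. Any cut point below that is a design point becomes a group of its own.

*Step 1: approximation by algebraic arcs and exact solutions.* Let $Z=\{F_y=0\}$, or $Z=\emptyset$ if $F_y\equiv0$. After at most $C_k$ cuts, $Z$ consists over each open subinterval of at most $k$ analytic arcs $\phi$. As in Lemma 2, each function $F(x,\phi+v)-\phi'$ has at most $2k^2$ sign changes. By (4) and (5), there is a $v\in(t,2t)$ for which $g$ meets the curves $\phi\pm v$ at most $C_k$ times. Cut at these points too.

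On each resulting open interval there are two possibilities. Either $|g-\phi|<v$ throughout for some arc $\phi$, or $F_y$ does not change sign on the tube $|y-g(x)|\le v$.

In the second case, suppose $F_y\le0$, and solve $\psi'=F(x,\psi)$ forward from the limit of $g$ at the left endpoint. Inside the tube, $|g-\psi|'\le|u|$ almost everywhere. Hence $\psi$ exists on the whole interval and $|g-\psi|\le t$. If $F_y\ge0$, solve backward from the right endpoint instead.

On each piece, then, $g$ is within $2t$ of a function $\psi$ that is an algebraic arc or an exact solution, and $|\psi|\le3n\sigma$.

*Step 2: approximation by polynomials.* We subdivide at sign changes of derivatives, as in Bombieri and Pila [2] and Pila [17].

For an exact solution, $\psi^{(j)}=P_j(x,\psi)$ with $\deg P_j\le jk$. Khovanskii's theorem [13] states that a polynomial of degree $\beta$ has at most $C\beta(\beta+k)$ sign changes along such a solution. For an arc on $R=0$, we have $\psi^{(j)}=T_j(x,\psi)/R_y^{2j-1}$ with $\deg T_j\le2jk$, and Bézout's theorem applies. In both cases, at most $C_k\ell^2$ cuts leave intervals on which $\psi^{(\ell)}$ and $\psi^{(\ell+1)}$ keep their signs. On each of these, $|\psi^{(\ell)}|$ is monotone.

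Let $x$ be more than $\varrho$ from both ends of such an interval. Take the $\ell$th difference of $\psi$ at $x$, with step $\varrho/\ell$, in the direction in which $|\psi^{(\ell)}|$ increases. This gives $(\varrho/\ell)^\ell|\psi^{(\ell)}(x)|\le3n\sigma2^\ell$, and so
$$|\psi^{(\ell)}(x)|/\ell!\le3n\sigma(2e/\varrho)^\ell .$$
Consider a subinterval whose length is at most $1/(4e)$ times its distance from the ends. There, the Taylor polynomial of degree $\ell-1$ has error at most $3n\sigma2^{-\ell}\le3t$. At most $C\log n$ such subintervals cover all points at least $1/n$ from the ends. The at most two remaining design points become separate groups.

We obtain $f$ with $\|f-g\|_n\le5t$ and $M\le C_k(\log n)^3nt^2/\sigma^2$. Substitution in (13) completes the proof. ∎

### A.6 Proof of Theorem 5

Each function $h_i(x)=\sigma\operatorname{sech}\{\Lambda(x-x_i)\}$ solves $h''=\Lambda^2(h-2h^3/\sigma^2)$. For $S\subset\{1,\dots,n\}$, the residual of $g_S=\sum_{i\in S}h_i$ is
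$$\frac{2\Lambda^2}{\sigma^2}\Big\{\Big(\sum_{i\in S}h_i\Big)^3-\sum_{i\in S}h_i^3\Big\}.$$
Let $\gamma$ be the smallest gap in the design. Each term that survives in the braces involves two distinct indices, so one of its factors is at most $2\sigma e^{-\Lambda\gamma/2}$. The residual is therefore at most $4n^3\sigma\Lambda^2e^{-\Lambda\gamma/2}$.

For large $\Lambda$, every $g_S$ belongs to the stated class, and its design vector is arbitrarily close to $\sigma\mathbf 1_S$. Assouad's lemma on $\{0,\sigma\}^n$ gives risk at least $c\sigma^2$. ∎

## References

1. Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3.
2. Bombieri, E. and Pila, J. (1989). The number of integral points on arcs and ovals. *Duke Math. J.* 59.
3. Buhovsky, L., Payette, J., Polterovich, I., Polterovich, L., Shelukhin, E. and Stojisavljević, V. (2022). Coarse nodal count and topological persistence. arXiv preprint.
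4. Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* 26.
5. Ding, A. A. and Wu, H. (2014). Estimation of ordinary differential equation parameters using constrained local polynomial regression. *Statist. Sinica* 24.
6. Doumèche, N. (2026). Minimax rates for imperfect physics-informed regression. arXiv:2610.29532.
7. van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.
8. Ge, C. and Braun, W. J. (2026). Differential equation-constrained exponential-type local polynomial regression under model misspecification. arXiv:2607.25248.
9. Ge, C. and Braun, W. J. (2026). Nonparametric estimation under general nonlinear ODE constraints: a comparison with parametric ODE-fitting methods. arXiv:2608.05081.
10. van de Geer, S. (2001). Least squares estimation with complexity penalties. *Math. Methods Statist.* 10.
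11. Gogolashvili, D. (2026). When does physical information help learning? Minimax rates for regression under an approximate physical law. arXiv:2612.37278.
12. Goldenshluger, A. and Nemirovski, A. (1997). Adaptive de-noising of signals satisfying differential inequalities. *IEEE Trans. Inform. Theory* 43, 872–889.
13. Khovanskii, A. G. (1991). *Fewnomials.* American Mathematical Society.
14. Mendelson, S. and Vershynin, R. (2003). Entropy and the combinatorial dimension. *Invent. Math.* 152.
15. Nemirovski, A. (1992). On nonparametric estimation of functions satisfying differential inequalities. In *Topics in Nonparametric Estimation.* American Mathematical Society.
16. Ostrovskii, D. M. (2024). Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.
17. Pila, J. (2006). Mild parameterization and the rational points of a Pfaff curve. *Comment. Math. Univ. St. Pauli* 55.
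18. Ramsay, J. O., Hooker, G., Campbell, D. and Cao, J. (2007). Parameter estimation for differential equations: a generalized smoothing approach. *J. R. Stat. Soc. B* 69, 741–796.
19. Rudelson, M. and Vershynin, R. (2006). Combinatorics of random processes and sections of convex bodies. *Ann. of Math.* 164. arXiv:math/0404192.
20. Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.
21. Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
22. Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.
23. Zhu, Y. and Mirzaei, M. (2020). Classes of ODE solutions: smoothness, covering numbers, implications for noisy function fitting, and the curse of smoothness phenomenon. arXiv:2011.11371.
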